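# How small can the training set be? Sharp conditions for confidence intervals for the area under the curve

Claude

*Autonomous unpublished manuscript*

**Abstract** Kampf et al. showed that the usual confidence interval for the area under the curve (AUC), computed from $n$ test observations after fitting a logistic regression to $m\asymp n$ training observations, is asymptotically valid for the AUC of the true parameter. They assume a correctly specified model of fixed dimension $p$ and a bounded density for the direction of the difference of two design points. We determine how far $m$ can be reduced in this model. For $p\ge4$, the interval based on the maximum-likelihood estimator is valid for every law if and only if $m$ is at least of order $n^{2/3}\log n$. For $p\ge 2$, the order $n^{2/3}$ suffices for a trimmed estimator, and for maximum likelihood when the design has a finite second moment. No learning algorithm makes the interval valid for every law with less. Without the density assumption the thresholds become $n\log n$ and $n$. The logarithm comes from an example of separate interest: a fixed, correctly specified logistic regression with four heavy-tailed covariates in which the maximum-likelihood estimator is not $\sqrt m$-consistent.

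**Keywords** Area under the curve (AUC), confidence interval, individual lower bound, logistic regression, maximum likelihood, sample splitting

**2010 MSC** 62J12, 62F12, 62G15

## 1 Introduction

A binary classifier is usually fitted to one part of a data set and evaluated on the other. The empirical AUC of the test set estimates the AUC of the fitted score. One may instead want the AUC of the score that the method would reach with unlimited training data. A confidence interval for the first quantity serves for the second only if the training set is large enough compared with the test set.

Kampf, Vogel, Dykun, Rassaf & Mahabadi [13] studied this for logistic regression. They proved that the training error is asymptotically negligible if the training size $m$ and the test size $n$ are of the same order and the direction of the difference of two design points has a bounded density. We ask which training sizes this angular condition really permits, and what happens without it.

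The answer depends on the *regret*, the amount by which the AUC of the fitted score falls short of the optimal AUC. Since the AUC is maximal at the true parameter, one might expect a regret of order $1/m$, and hence the condition $m\gg\sqrt n$. We show that under the angular condition the best rate valid for all laws is $o(m^{-3/4})$. Maximum likelihood misses even this rate by a logarithmic factor when $p\ge4$. Table 1 lists the resulting thresholds.

**Table 1.** Order of $m$ that is necessary and sufficient for asymptotically correct coverage under every law of the model

| | Maximum likelihood ($p\ge4$) | Maximum likelihood, finite second moment ($p\ge2$) | Best algorithm ($p\ge2$) |
|---|---|---|---|
| With the angular condition | $n^{2/3}\log n$ | $n^{2/3}$ | $n^{2/3}$ |
| Without it | $n\log n$ | $n$ | $n$ |

Several bounds on the regret are known. Agarwal [1] bounds it by the square root of an excess surrogate risk. Faster rates hold under noise or margin conditions, see Clémençon, Lugosi & Vayatis [7] and Clémençon & Robbiano [8]. The closest work is that of Ridgway et al. [16], who use a consequence of the angular condition and do not assume a logistic model. They obtain the rate $\sqrt{\log m/m}$ without a margin condition and $\log m/m$ with one. Ma, Lyu & Zhang [14] prove a minimax lower bound of order $m^{-1/2}$ under other assumptions. Takano et al. [17] account for training variability by assuming an asymptotically linear estimator and a differentiable AUC. To our knowledge, the exponent $3/4$ and the thresholds of Table 1 are new.

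The theorem of [13] concerns a fixed law. A minimax bound, whose hard law changes with $m$, therefore cannot show that such a theorem is sharp. Each of our counterexamples is a single law. The device of stacking hard instances for a sparse sequence of sample sizes goes back to Devroye [10] and Antos & Lugosi [2].

Section 2 fixes the notation and Section 3 states the main results. Section 4 constructs the counterexamples, and Section 5 discusses their scope. Section 6 treats the convergence rate of the maximum-likelihood estimator. The proofs are collected in the Appendix.

## 2 Preliminaries

Let $p\ge2$ be fixed and $\sigma(s)=e^s/(1+e^s)$. The observations are independent copies of $(X,I)\in\mathbb R^p\times\{0,1\}$ with
$$\mathbb P(I=1\mid X)=\sigma(\beta^TX)=:Y .$$
We put $\mu=\mathbb EY$ and $W=Y(1-Y)$. A prime denotes an independent copy. The training set has size $m=m(n)\to\infty$ and the test set has size $n$.

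For a measurable score $f:\mathbb R^p\to\mathbb R$, let $A(f)$ be the probability that a random case has a higher score than a random control, ties counting one half. We identify $b\in\mathbb R^p$ with the score $x\mapsto b^Tx$. The target is $A=A(\beta)$, called $A_2$ in [13], and the regret is $D(f)=A-A(f)$. Symmetrization gives
$$A(f)=\frac12+\frac{\mathbb E[(Y-Y')\operatorname{sign}(f(X)-f(X'))]}{4\mu(1-\mu)},$$
compare [7]. With the discordance event $E_f=\{(Y-Y')(f(X)-f(X'))\le0\}$, it follows that
$$\mathbb E\big[|Y-Y'|\mathbf 1_{E_f}\big]\le D(f)\le\frac{\mathbb E\big[|Y-Y'|\mathbf 1_{E_f}\big]}{2\mu(1-\mu)}.\tag{1}$$

Let $F_j(s)=\mathbb P(f(X)<s\mid I=j)+\frac12\mathbb P(f(X)=s\mid I=j)$. The influence function of the empirical AUC $\hat A$ of the test set is
$$\psi_f=\frac I\mu\big(F_0(f(X))-A(f)\big)+\frac{1-I}{1-\mu}\big(1-F_1(f(X))-A(f)\big).$$
Let $\tau_f^2=\mathbb E\psi_f^2$, and let $S^2$ be its plug-in estimator from the test set. With the standard normal quantile $z_{1-\alpha/2}$, $0<\alpha<1$, the interval is
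$$\mathrm{CI}_n=\big[\hat A-z_{1-\alpha/2}S/\sqrt n,\ \hat A+z_{1-\alpha/2}S/\sqrt n\big].$$
On this scale the variance estimators of [13] and of DeLong et al. [9] differ from $S^2$ by $O_P(1/n)$, uniformly in $f$. All results below hold for them too, a negative estimate being read as zero.

A *learning algorithm* is any sequence of measurable, possibly randomized, rules that turn the training set into a score $\hat f_m$. The score need not be linear. We consider two particular algorithms.

The first is the maximum-likelihood estimator $\hat\beta$, set to $0$ if there is no unique maximizer.

The second is a *trimmed estimator* $\tilde\beta$. Let $\ell^{(1)}$ be the log-likelihood of the first $\lfloor m/2\rfloor$ training observations, and put
$$\mathcal B=\{b:\ell^{(1)}(b)\ge\sup\ell^{(1)}-\log^2m\},\qquad \mathcal K=\{x:|(b_1-b_2)^Tx|\le1\text{ for all }b_1,b_2\in\mathcal B\}.$$
Then $\tilde\beta$ maximizes over $\mathcal B$ the log-likelihood of those remaining training observations that have $X\in\mathcal K$. We take the maximizer of smallest norm, and $\tilde\beta=0$ if $\mathcal B$ is unbounded.

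## 3 Theoretical results

We continue the numbering of models in [13].

**Model 2.** The vector $X$ has a Lebesgue density, $\beta\neq0$, and $(X-X')/\|X-X'\|$ has a bounded density on the unit sphere.

**Model 3.** The vector $X$ is not concentrated on a proper linear subspace, and $Y$ is not almost surely constant.

Model 2 is that of [13] without the restriction on $m/n$. We omit $\beta=0$, where every score has regret zero. Model 3 contains Model 2. It also allows an intercept and binary covariates, such as the risk factors in the application of [13]. Neither model has a moment condition. Throughout,
$$\kappa=2/3\ \text{ for Model 2},\qquad\kappa=1\ \text{ for Model 3}.$$

**Theorem 1.** *For every law in Model 2 or Model 3, with the corresponding $\kappa$:*

(a) $D(\hat\beta)=o_P\big((\log m/m)^{1/(2\kappa)}\big)$;

(b) $D(\hat\beta)=o_P(m^{-1/(2\kappa)})$ *if* $\mathbb E\|X\|^2<\infty$;

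(c) $D(\tilde\beta)=o_P(m^{-1/(2\kappa)})$.

The next two theorems show that these rates cannot be replaced by any faster sequence. In both, $\mathbb M\subseteq\mathbb N$ is an arbitrary infinite set and limits are taken along $\mathbb M$.

**Theorem 2.** *Fix Model 2 or Model 3, a learning algorithm, and positive numbers $\delta_m=o(m^{-1/(2\kappa)})$. The model contains a law, with an absolutely continuous design and $\mathbb E\|X\|^2<\infty$, such that*
$$\limsup_{m\in\mathbb M}\mathbb P\big(D(\hat f_m)\ge\delta_m\big)=1 .$$

**Theorem 3.** *Fix Model 2 or Model 3, let $p\ge4$, and let $0<\delta_m=o\big((\log m/m)^{1/(2\kappa)}\big)$. The model contains a law with an absolutely continuous design such that*
$$\limsup_{m\in\mathbb M}\mathbb P\big(D(\hat\beta)\ge\delta_m\big)\ge e^{-1}.$$

The following two corollaries give Table 1.

**Corollary 1.** *For every law in Model 2 or Model 3, we have $\sqrt n(\hat A-A)/S\to\mathcal N(0,1)$ in distribution, and hence $\mathbb P(A\in\mathrm{CI}_n)\to1-\alpha$, in each of these cases:*

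(a) *the score is $\hat\beta$ and $\liminf m/(n^\kappa\log n)>0$;*

(b) *the score is $\hat\beta$, $\mathbb E\|X\|^2<\infty$ and $\liminf m/n^\kappa>0$;*

(c) *the score is $\tilde\beta$ and $\liminf m/n^\kappa>0$.*

**Corollary 2.** *Fix Model 2 or Model 3 and a sequence $m(n)\to\infty$.*

(a) *If $\liminf m/n^\kappa=0$, then for every learning algorithm the model contains a law with $\mathbb E\|X\|^2<\infty$ and $\liminf\mathbb P(A\in\mathrm{CI}_n)=0$.*

(b) *If $p\ge4$, the score is $\hat\beta$ and $\liminf m/(n^\kappa\log n)=0$, then the model contains a law with*
$$\liminf\mathbb P(A\in\mathrm{CI}_n)\le(1-\alpha)(1-e^{-1}).$$

*In both cases the design can be taken absolutely continuous.*

In particular, the angular condition cannot simply be deleted from Theorem 1 of [13]. For $m=n$ and $p\ge4$, there is an absolutely continuous design for which the nominal 95% interval has coverage below $0.61$ for infinitely many $n$.

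## 4 The counterexamples

Both designs are countable mixtures of uniform distributions. One component is the unit ball, which receives the weight not assigned elsewhere. The other components are grouped in levels $k=1,2,\dots$. Level $k$ causes the failure at a training size $m_k$ and has total weight at most $3a_k$.

We choose $a_1,m_1,a_2,m_2,\dots$ in this order, with $1=m_0<m_1<\cdots$ and
$$0<a_k\le2^{-k-3}/m_{k-1}.$$
The proofs will require each $a_k$ to be small enough, and each $m_k$ large enough, given the earlier choices. The unit ball has weight at least $1/2$, and
$$\mathbb P(\text{a sample of size }m_k\text{ has a point from a level above }k)\le2^{-k}.\tag{2}$$

Within a level we write $a,m$ for $a_k,m_k$. The level has a resolution $\theta=\theta_k\in(0,1)$ and a slope $t_k\in[0,1]$. Put $R=\theta^{1-1/\kappa}$, so that $R=\theta^{-1/2}$ for Model 2 and $R=1$ for Model 3. Each level contains:

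- a *cluster*, the ball of radius $\theta^2$ about the origin, with weight $a$;
- a *lever*, with weight $a/R^2$, which is the set
$$\{x:\ |x_1+t_kx_2|\le2\theta R,\ \ R\le x_2\le2R,\ \ |x_i|\le R\text{ for }i\ge3\}.$$

An error of order $\theta$ in the second coefficient moves part of the lever past the whole cluster. This costs a regret of order $a\cdot aR^{-2}\cdot\theta R=a^2\theta^{1/\kappa}$. In Model 2 the angular condition limits the weight of the lever to order $\theta$. A lever of this weight that is much longer than $\theta^{-1/2}$ would itself reveal the coefficient. This balance explains the exponent $3/4$.

**Example 1.** For $t\in[0,1)$ let $\beta=e_1+te_2$, where $e_i$ are the unit vectors. Let $\theta_k$ be the power of two in $(a/(2\sqrt m),\,a/\sqrt m]$, with $m_k$ so large that $\theta_k$ decreases. Put $t_k=\theta_k\lfloor t/\theta_k\rfloor$. There are no further components. We call this law $\mathbb P_t$.

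**Example 2.** Let $p\ge4$, $\beta=e_1$ and $t_k=0$. At level $k$ put
$$L=\log m,\qquad\eta=\sqrt{m/L},\qquad\theta=a/\eta,\qquad J=\lfloor m^{1/(8p)}\rfloor,$$
$$Q=[-1,1]\times[-\eta,\eta]^{p-1},\qquad y_l=(0,\,l^2,\,Jl,\,J^2,\,0,\dots,0)^T .$$
For $l=1,\dots,J$ we add two boxes:

- the *bait* $Q-(\log J)e_1+\eta L(y_l-e_2)$, with weight $1/(mJ\bar y)$;
- the *guard* $Q-Le_1+\eta L^2y_l$, with weight $J/m$.

Here $\bar y\asymp1/J$ is the mean of $\sigma$ over $[-\log J-1,-\log J+1]$. Thus an observation is a case from a bait of level $k$ with probability exactly $1/m$. The boxes have total weight $O(J^2/m)$, which is at most $a$ for large $m$.

If exactly one bait observation is a case, the likelihood gains by raising its score. The guard rules out doing this along $y_l$. The gain must then come from the term $-e_2$, and this drags the second coefficient away from its true value.

**Lemma 1.** *If the $m_k$ grow fast enough, both examples are absolutely continuous and belong to the model with the chosen $\kappa$. The unit ball, the clusters and the levers together contribute at most a constant depending on $p$ to $\mathbb E\|X\|^2$.*

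## 5 Discussion and outlook

In Model 2 a vanishing fraction of the data suffices for training. Since $\tau_{\hat\beta}\to\tau_\beta$ in probability there, the resulting interval is asymptotically shorter by the factor $\sqrt5$ than with the 80:20 split of the simulations in [13]. Like the theorem in [13], this is a statement about each fixed law in a fixed dimension. It gives no guarantee at a particular sample size.

The lower bounds concern the interval $\mathrm{CI}_n$ for a score fitted to the training set alone. They do not apply to procedures such as cross-fitting, which also learn from the test set. The counterexamples have many nearly tied risks. If $Y$ has a bounded density, the regret is at most of the order of the mean squared error of the fitted risks, as (7) below shows. The angular condition is thus no substitute for a margin condition.

One case remains open. For maximum likelihood with $p\in\{2,3\}$ and no moment condition, we only know that the threshold lies between $n^\kappa$ and $n^\kappa\log n$.

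## 6 The rate of the maximum-likelihood estimator

The estimator $\hat\beta$ is asymptotically normal under conditions on the design [11, 15], and sharp finite-sample bounds are known for regular designs [5]. Without conditions on the design, squared Hellinger rates of order $\log m/m$ are known for robust estimators [3].

Hazan, Koren & Levy [12] give worst-case lower bounds for logistic regression in which the law depends on the sample size. Chardon, Pathak & Zhivotovskiy [6], whose work we cite from memory and do not use, show that the likelihood-ratio statistic can be of order $\log m$ for worst-case designs. The use of points on a moment curve to obtain a logarithmic gain in likelihood should be credited to that work. Such a gain need not move the estimator. The guards of Example 2 force it to do so, under one fixed law.

**Theorem 4.** *Under every law in Model 3, the likelihood has a unique maximizer with probability tending to one, and*
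$$\|\hat\beta-\beta\|=O_P\big(\sqrt{\log m/m}\big),\qquad\|\tilde\beta-\beta\|=O_P(m^{-1/2}).$$
*If $p\ge4$ and $\delta_m=o(\sqrt{\log m/m})$, then Model 2 contains a law with*
$$\limsup_{m\to\infty}\mathbb P\big(\|\hat\beta-\beta\|\ge\delta_m\big)\ge e^{-1}.$$

So the $\sqrt m$-consistency of $\hat\beta$, which the proof in [13] uses, can fail in Model 2 as stated there. By Corollary 1(a), the conclusion of that theorem is nevertheless true.

## A Proofs for Sections 3 and 4

We first deduce the corollaries from Theorems 1–3, and then prove the theorems. The letters $c,C$ denote positive constants that may change from line to line. They may depend on the law, except in Lemmas 1 and 3 and in the proofs of Theorems 2 and 3, where they depend only on $p$.

**Lemma 2.** *Assume Model 3. Uniformly over deterministic scores $f$, we have $|\hat A-A(f)|+S/\sqrt n=O_P(n^{-1/2})$. There is a neighbourhood of $\beta$ on which $c\le\tau_b\le C$. For each fixed $z$, uniformly over $b$ in this neighbourhood and $x\in\mathbb R$,*
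$$\mathbb P\big(\sqrt n(\hat A-A(b))\le x+zS\big)=\Phi(z+x/\tau_b)+o(1).\tag{3}$$

**Proof of Corollary 1.** In each case Theorem 1 gives $\sqrt nD\to0$ in probability. Its proof also shows that the estimator is consistent. Condition on the training set and apply (3) with $x=\sqrt nD$. □

**Proof of Corollary 2.** Put $r_m=m^{-1/(2\kappa)}$ in (a) and $r_m=(\log m/m)^{1/(2\kappa)}$ in (b). By hypothesis there is a subsequence of the $n$ along which $m(n)$ strictly increases and $\sqrt n\,r_{m(n)}\to\infty$. For (b), this follows by treating $m\ge n^{\kappa/2}$ and $m<n^{\kappa/2}$ separately.

Let $\mathbb M$ consist of these $m(n)$, and put $\delta_{m(n)}=(r_{m(n)}/\sqrt n)^{1/2}$. Then $\delta_m=o(r_m)$ and $\sqrt n\,\delta_m\to\infty$. By Lemma 2, the conditional coverage given the training set tends to zero uniformly on $\{D\ge\delta_m\}$. Theorem 2 now gives (a).

In (b), $\hat\beta$ is consistent. By (3), outside an event of vanishing probability the conditional coverage is
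$$\Phi(z_{1-\alpha/2}+y)-\Phi(-z_{1-\alpha/2}+y)+o(1)\le1-\alpha+o(1),\qquad y=\sqrt nD/\tau_{\hat\beta}.$$
Using this bound on $\{D<\delta_m\}$ and applying Theorem 3 gives (b). □

**Proof of Lemma 2.** Up to a factor $1+O(1/n)$, $\hat A$ is a U-statistic with kernel bounded by one, divided by the product of the two class frequencies. The degenerate part of its Hoeffding decomposition has variance $O(n^{-2})$ for every $f$. A Taylor expansion gives
$$\hat A-A(f)=\frac1n\sum_{i=1}^n\psi_f(X_i,I_i)+O_P(1/n).$$
The Dvoretzky–Kiefer–Wolfowitz inequality gives $S^2=\tau_f^2+O_P(n^{-1/2})$. Both statements are uniform in $f$, and $|\psi_f|\le C$. By the Berry–Esseen theorem it only remains to bound $\tau_b$ from below.

Put $F=(1-\mu)F_0+\mu F_1$. Then $\psi_b(x,1)-\psi_b(x,0)=(F(b^Tx)-d_b)/(\mu(1-\mu))$ for a constant $d_b$. Hence
$$\tau_b^2\ge\mathbb E\operatorname{Var}(\psi_b\mid X)\ge\mathbb E\big[W(F(b^TX)-d_b)^2\big].$$
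Since $Y$ is not constant, there are bounded sets $G_1,G_2$, each of probability at least $c_0>0$, with $\sup_{G_1}b^Tx<\inf_{G_2}b^Tx$ for all $b$ near $\beta$. The conditional means of $F(b^TX)$ on $G_1$ and $G_2$ differ by at least $(\mathbb P(G_1)+\mathbb P(G_2))/2\ge c_0$. So one of them differs from $d_b$ by at least $c_0/2$. As $W$ is bounded below on both sets, $\tau_b\ge c$. □

We turn to Theorem 1. Let $p_b(\cdot\mid x)$ be the Bernoulli law with mean $\sigma(b^Tx)$, and put
$$\Delta_b(x)=\sigma(b^Tx)-\sigma(\beta^Tx),\qquad h_x^2(b)=1-\sum_{i=0}^1\sqrt{p_b(i\mid x)\,p_\beta(i\mid x)},\qquad h^2(b)=\mathbb Eh_X^2(b).$$
With $v=(b-\beta)^Tx$ we have
$$h_x^2(b)\ge cW\min(v^2,1),\qquad|\Delta_b(x)|\le2h_x^2(b)+4h_x(b)\sqrt W\le4h_x(b).\tag{4}$$

To see this, assume by symmetry that $Y\le1/2$, so that $Y\le2W$. Let $d=|\sqrt{Y+\Delta_b}-\sqrt Y|$, which is at most $\sqrt2h_x$. The second bound follows from $|\Delta_b|\le d(d+2\sqrt Y)$. For $|v|\le1$ we have $|\Delta_b|\ge W|v|/e$ and $Y+\Delta_b\le eY$, whence $d^2\ge cWv^2$. The first bound follows because $h_x^2$ increases with $|v|$ on each side of $0$.

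In Model 3 the function $u\mapsto\mathbb E[W\min((u^TX)^2,1)]$ is continuous and positive on the unit sphere. Thus (4) implies
$$h^2(b)\ge c\min(\|b-\beta\|^2,1).\tag{5}$$

The next lemma is a design-free form of the likelihood-ratio inequality of Wong & Shen [18]. Let $\ell$ be the log-likelihood of the training set.

**Lemma 3.** *For any design and $m\ge2$, with probability at least $1-2/m$,*
$$\ell(b)-\ell(\beta)\le-mh^2(b)+C\log m\quad\text{for all }b\in\mathbb R^p .$$

**Proof of Lemma 3.** Condition on the design points. Call two parameters equivalent if they give the same values $\lfloor m^2\sigma(b^TX_i)\rfloor$, $i\le m$. The classes are cut out by at most $m^3$ affine inequalities in $b$, so there are at most $(m^3+1)^p$ of them.

If $b_*$ represents the class of $b$, then $|\sqrt{p_b}-\sqrt{p_{b_*}}|\le1/m$ and $|h_{X_i}^2(b)-h_{X_i}^2(b_*)|\le2/m$ at every design point. Moreover,
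$$\mathbb E\Big[\prod_{i=1}^m\frac{\sqrt{p_{b_*}(I_i\mid X_i)}+1/m}{\sqrt{p_\beta(I_i\mid X_i)}}\ \Big|\ X_1,\dots,X_m\Big]\le\exp\Big(2-\sum_ih_{X_i}^2(b_*)\Big).$$
By Markov's inequality and a union bound, with probability at least $1-1/m$,
$$\ell(b)-\ell(\beta)\le-2\sum_ih_{X_i}^2(b)+C\log m\quad\text{for all }b.$$

We now use the relative deviation inequality of Vapnik and Chervonenkis [4, Theorem 5.1]. Let $\mathbb P_m$ be the empirical measure, and suppose a class of sets has at most $N$ traces on any $2m$ points. The inequality implies that, with probability at least $1-1/m$, every set $G$ in the class satisfies $\mathbb P(G)\le2\mathbb P_m(G)+4\log(4mN)/m$.

Apply this to the sets $\{x:h_x^2(b)>j/m\}$ with $b\in\mathbb R^p$ and $1\le j\le m$. For fixed $j$, monotonicity shows that such a set has the form $\{b^Tx<g_-(x)\}\cup\{b^Tx>g_+(x)\}$, with extended real functions $g_\pm$ that do not depend on $b$. Hence $N\le m(2m+1)^{2p}$. Summing over $j$ gives
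$$mh^2(b)\le1+\sum_{j=1}^m\mathbb P\big(h_X^2(b)>j/m\big)\le2\sum_ih_{X_i}^2(b)+C\log m .$$
The two bounds prove the lemma. □

By Lemma 3 and (5), the set $\{\ell\ge\ell(\beta)\}$ is bounded with probability tending to one. The design points then span $\mathbb R^p$, so $\ell$ is strictly concave and has a unique maximizer. Moreover,
$$h(\hat\beta)+\|\hat\beta-\beta\|=O_P\big(\sqrt{\log m/m}\big).\tag{6}$$

In the next lemma, $\|\cdot\|_1$ and $\|\cdot\|_2$ refer to a new design point, the training set being fixed.

**Lemma 4.** *Let $m^{-1/2}\le\varepsilon_m\le\sqrt{\log m/m}$. Suppose that an estimator $b$ and a set $\mathcal K$, both determined by the training set, satisfy*
$$\|b-\beta\|+\|\Delta_b\mathbf 1_{\mathcal K}\|_2=O_P(\varepsilon_m),\qquad\|\Delta_b\mathbf 1_{\mathcal K^c}\|_1=O_P(\log^2m/m).$$
*Then $D(b)=o_P(\varepsilon_m^{1/\kappa})$ in Model 2 and in Model 3.*

**Proof of Lemma 4.** On $E_b$ we have $|Y-Y'|\le|\Delta_b(X)|+|\Delta_b(X')|$. By (1) and symmetry,
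$$D(b)\le C\,\mathbb E\big[|\Delta_b(X)|\,\mathbf 1\{E_b,\ 0<|Y-Y'|\le2|\Delta_b(X)|\}\big].\tag{7}$$
Put $s=m^{-1/8}$ and $g(X)=\mathbb P(E_b,\ 0<|Y-Y'|\le2s\mid X)$. Split the expectation according to whether $X\in\mathcal K$ and whether $|\Delta_b(X)|\le s$. This gives
$$D(b)\le C\big(\|\Delta_b\mathbf 1_{\mathcal K^c}\|_1+s^{-1}\|\Delta_b\mathbf 1_{\mathcal K}\|_2^2+\|\Delta_b\mathbf 1_{\mathcal K}\|_2\,\|g\|_2\big).$$
The first two terms are $o_P(m^{-3/4})$.

In Model 3 we have $\|g\|_2^2\le\mathbb P(0<|Y-Y'|\le2s)\to0$. In Model 2,
$$\|g\|_2^2\le\sup_y\mathbb P(|Y-y|\le2s)\cdot\mathbb P(E_b).$$
The supremum tends to zero because $Y$ has no atoms. The directions on which $b$ and $\beta$ have different signs form a set of surface measure at most $C\|b-\beta\|$ [13, Lemma 2]. The angular condition therefore gives $\mathbb P(E_b)=O_P(\varepsilon_m)$, and so $\|g\|_2=o_P(\varepsilon_m^{1/2})$. □

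**Proof of Theorem 1.** Part (a) follows from (4), (6) and Lemma 4 with $\mathcal K=\mathbb R^p$.

In (b), the loss is convex with a square-integrable gradient. Its expectation is twice differentiable, with positive definite Hessian $\mathbb E[WXX^T]$ at $\beta$. Under these conditions $\sqrt m(\hat\beta-\beta)$ is asymptotically normal [15]. Since $|\Delta_b(x)|\le\|b-\beta\|\|x\|$, Lemma 4 applies with $\varepsilon_m=m^{-1/2}$.

For (c), apply Lemma 3 to the first half of the training set. With probability tending to one, $\beta$ is an interior point of $\mathcal B$ and $h^2(b)\le C\log^2m/m$ on $\mathcal B$. Fix such a first half. By (5), $\mathcal B$ is compact with diameter $O(\log m/\sqrt m)$. In particular, $\mathcal K$ contains any given ball once $m$ is large.

Choose $u_1,\dots,u_p\in\mathcal B-\beta$ so that the matrix $U=(u_1,\dots,u_p)$ has maximal absolute determinant. By Cramer's rule, every element of $\mathcal B-\beta$ equals $Uz$ for some $z\in[-1,1]^p$. If $x\notin\mathcal K$, then $|u_j^Tx|>1/(2p)$ for some $j$. So (4) gives
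$$\mathbb E[W\mathbf 1_{\mathcal K^c}]\le C\sum_jh^2(\beta+u_j)\le C\log^2m/m .$$
By (4) and the Cauchy–Schwarz inequality, $\|\Delta_b\mathbf 1_{\mathcal K^c}\|_1\le C\log^2m/m$ for all $b\in\mathcal B$.

For the second half put $\xi_i=U^TX_i\mathbf 1_{\mathcal K}(X_i)\in[-1,1]^p$ and
$$Z=\sum_i(I_i-Y_i)\xi_i,\qquad\hat H=\sum_iW_i\xi_i\xi_i^T,\qquad H=\mathbb E\hat H=\mathbb EZZ^T .$$
Write $\tilde\beta=\beta+Uz$. Since $|z^T\xi_i|\le1$, comparing the trimmed log-likelihood at $\tilde\beta$ and $\beta$ by Taylor's formula gives
$$0\le z^TZ-z^T\hat Hz/(2e).\tag{8}$$
For $\lambda\ge1$ let $H_\lambda=H+\lambda\,\mathrm{Id}$. Then $\mathbb E[Z^TH_\lambda^{-1}Z]\le p$ and, in the Frobenius norm,
$$\mathbb E\big\|H_\lambda^{-1/2}(\hat H-H)H_\lambda^{-1/2}\big\|^2\le\sum_i\mathbb E\big[W_i^2(\xi_i^TH_\lambda^{-1}\xi_i)^2\big]\le p^2/\lambda .$$
So with probability at least $1-5p^2/\lambda$ we have both $Z^TH_\lambda^{-1}Z\le\lambda$ and $\hat H\succeq H_\lambda/2-\lambda\,\mathrm{Id}$. For $\rho^2=z^TH_\lambda z$, inequality (8) then yields $\rho^2/2-\lambda p\le2e\rho\sqrt\lambda$, so that $\rho^2\le C\lambda$.

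Hence $z^THz=O_P(1)$, which means that
$$\mathbb E_X\big[W((\tilde\beta-\beta)^TX)^2\mathbf 1_{\mathcal K}\big]=O_P(1/m).$$
On $\mathcal K$ we have $|\Delta_{\tilde\beta}|\le eW|(\tilde\beta-\beta)^TX|$. Also, $\mathcal K$ contains a fixed ball over which the integral of $WXX^T$ is positive definite. Therefore
$$\|\Delta_{\tilde\beta}\mathbf 1_{\mathcal K}\|_2+\|\tilde\beta-\beta\|=O_P(m^{-1/2}),\tag{9}$$
and Lemma 4 completes the proof. □

It remains to prove the lower bounds.

**Proof of Lemma 1.** Absolute continuity and membership in Model 3 are clear. The lever of level $k$ has weight $a/R^2$ and lies within distance $CR$ of the origin. It contributes at most $Ca_k$ to the second moment, which gives the last assertion.

Now let $\kappa=2/3$. Suppose that component $i$ has weight $w_i$ and volume $V_i$ and lies within distance $\rho_i$ of the origin. Put $\chi_i=\rho_i^p/V_i$. If $\rho_i\ge\rho_j$, the difference of independent points from components $i$ and $j$ has density at most $1/V_i$ and norm at most $2\rho_i$. In polar coordinates, its direction has density at most $2^p\chi_i/p$. The angular density of the mixture is therefore at most $(2^{p+1}/p)\sum_iw_i\chi_i$.

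A ball centred at the origin has $\chi_i=C$. A lever has $\chi_i\le C/\theta$ and weight $a\theta$. The baits and guards of level $k$ lie within distance $C\eta L^2J^2$ of the origin and have volume $2^p\eta^{p-1}$. Their contribution to the sum is at most
$$C\,\frac{J^2}m\,\eta\,(L^2J^2)^p\le Cm^{-1/2}J^{2p+2}L^{2p}.$$
This is at most $a_k$ for large $m_k$, because $(2p+2)/(8p)<1/2$. So the sum is finite. □

**Proof of Theorem 2.** Use Example 1 with $m_k\in\mathbb M$ and $m_k\ge144$. Fix $k$ and a dyadic interval $\Gamma=[t_k,t_k+\theta)$. The components of levels up to $k$ are the same for all $t\in\Gamma$. Let $D_t^{(k)}(f)$ be the part of the left side of (1), under $\mathbb P_t$, in which $X$ comes from the lever and $X'$ from the cluster of level $k$.

Take $t<t^*$ in $\Gamma$ with $d=t^*-t\ge a\theta$. On the lever, $y=x_1+t_kx_2$ is uniform on $[-2\theta R,2\theta R]$ and independent of $x_2\in[R,2R]$. Consider the conditions
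$$y+(t-t_k)x_2\le-dR/3,\qquad y+(t^*-t_k)x_2\ge dR/3 .$$
They define an interval of values of $y$ inside $[-2\theta R,0]$ of length at least $dR/3$. So they hold on a fraction at least $d/(12\theta)$ of the lever.

On the cluster, both true scores are at most $2\theta^2\le dR/6$ in absolute value. Such a lever point and a cluster point are thus ordered oppositely under $t$ and $t^*$, and $|Y-Y'|\ge cdR$ under both. Any score $f$ is discordant on the pair under at least one of the two parameters. Hence
$$D_t^{(k)}(f)+D_{t^*}^{(k)}(f)\ge c\,a\cdot\frac a{R^2}\cdot\frac d\theta\cdot dR\ge ca^4\theta^{1/\kappa}\ge ca^6m^{-1/(2\kappa)}.$$
Choose $m_k$ so large that the right side is at least $2\delta_{m_k}$. For each $f$, the set $\{t\in\Gamma:D_t^{(k)}(f)<\delta_m\}$ then has diameter at most $a\theta$.

Let $\mathbb P_\Gamma$ be the law with parameter $e_1+t_ke_2$ in which the weight of all levels above $k$ is moved to the unit ball. For this design, changing the parameter to $e_1+te_2$ with $t\in\Gamma$ costs a Kullback–Leibler divergence of at most $\theta^2\mathbb E\|X\|^2/8\le Ca^2/m$ per observation. By Pinsker's inequality and (2), the laws of the training set under $\mathbb P_t$ and $\mathbb P_\Gamma$ differ by at most $Ca+2^{-k}$ in total variation.

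Under $\mathbb P_\Gamma$ the law of $\hat f_m$ does not depend on $t$. Applying Fubini's theorem and summing over the intervals $\Gamma$, we obtain
$$\int_0^1\mathbb P_t\big(D(\hat f_{m_k})<\delta_{m_k}\big)\,dt\le a_k+Ca_k+2^{-k}\to0 .$$
By Fatou's lemma, the integrand has lower limit zero for almost every $t$. For any such $t$, the law $\mathbb P_t$ has the required properties by Lemma 1. □

**Lemma 5.** *In Example 2, if each $a_k$ is small enough and each $m_k$ is large enough given the earlier choices, the estimator computed from $m_k$ observations satisfies*
$$\liminf_{k\to\infty}\mathbb P\big(\hat\beta_2\le-\theta_k/2\big)\ge e^{-1}.$$

**Proof of Lemma 5.** Call an observation *ordinary* if it comes from the unit ball, from a level below $k$, or from the cluster or lever of level $k$. By Lemma 1, the contribution of these components to $\mathbb E\|X\|^2$ has a finite bound $M_k\ge1$ that is known before $a_k$ is chosen. We require
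$$a_kM_k\le1/k,\qquad a_k^2\log m_k\ge kM_k .\tag{10}$$
In particular $aL\to\infty$. For large $k$ we also have $e^{aL}\le\sqrt J$. From now on, baits and guards are those of level $k$.

*Step 1: the event.* The probability that exactly one bait observation is a case equals $(1-1/m)^{m-1}$, which tends to $e^{-1}$. Each of the following events has probability tending to one.

- No observation comes from a level above $k$. This follows from (2).
- Every guard supplies an observation. The complement has probability at most $Je^{-J}$.
- All guard observations are controls. The complement has probability at most $eJ^2/m$.
- No bait supplies more than $\sqrt J$ observations. Each count is binomial with bounded mean, so the complement has probability at most $JC^{\sqrt J}/\lceil\sqrt J\,\rceil!$.

We work on the intersection of these five events. Let $j$ be the index of the bait that supplies the case. The total number of bait observations is $O_P(J)$.

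Write $\ell(\beta+u)-\ell(\beta)=\ell_0(u)+\ell_1(u)$, where $\ell_0$ collects the ordinary observations and $\ell_1$ those from baits and guards. An observation with $s=\beta^TX$ and $v=u^TX$ contributes
$$Iv-\log(1+e^{s+v})+\log(1+e^s).$$
This lies between
$$Iv-e^{s+v}\qquad\text{and}\qquad Iv-(s+v)_++e^s.\tag{11}$$

*Step 2: a large gain is available.* Put
$$u^*=-\theta\,(0,\ 1,\ -2j/J,\ j^2/J^2,\ 0,\dots,0)^T .$$
Then $u^{*T}y_l=-\theta(l-j)^2$, and $|u^{*T}x|\le4a\le1$ for $x\in Q$. So on bait $l$ the value $v$ is within $1$ of $aL(1-(l-j)^2)$, and on the guards $v\le1$.

The term $e^{s+v}$ is thus at most $e^2/\sqrt J$ on bait $j$, at most $e^2/J$ on the other baits, and at most $e^2/m$ on the guards. The sum of these terms is $O_P(1)$. By (11),
$$\ell_1(u^*)\ge aL-O_P(1).$$

*Step 3: the ordinary observations are negligible.* With sums over ordinary observations, put $Z=\sum(I_i-Y_i)X_i$. Then
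$$Z^Tu-\tfrac18\|u\|^2\sum\|X_i\|^2\le\ell_0(u)\le Z^Tu .$$
Both $\|Z\|^2$ and $\sum\|X_i\|^2$ have expectation at most $mM_k$. Let $\hat u=\hat\beta-\beta$. By (6), applied to the fixed law of Example 2, $\|\hat u\|=O_P(1/\eta)$. Using (10), we get
$$|\ell_0(u^*)|=O_P\big(a\sqrt{M_kL}+a^2M_kL\big)=o_P(aL),\qquad\ell_0(\hat u)\le O_P\big(\sqrt{M_kL}\big)=o_P(aL).$$
Since $\hat u$ maximizes $\ell_0+\ell_1$, it follows that
$$\ell_1(\hat u)\ge aL-o_P(aL).\tag{12}$$

*Step 4: the gain needs the second coefficient.* Put $r=\eta L\,\hat u^Ty_j$. Because $\|\hat u\|=O_P(1/\eta)$, the first coordinate of a bait or guard observation and its position within the box change $\hat u^TX$ by only $O_P(1)$. So the case has
$$v=r-\eta L\hat u_2+O_P(1),$$
and an observation from guard $j$ has $s+v=L(r-1)+O_P(1)$.

The sum of $e^s$ over all bait and guard observations is $O_P(1)$. The upper bound in (11) therefore gives
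$$\ell_1(\hat u)\le-\eta L\hat u_2+r-L(r-1)_++O_P(1)\le-\eta L\hat u_2+O_P(1),$$
since $r-L(r-1)_+\le1$ for all $r$. Together with (12), this yields $\hat u_2\le-(1-o_P(1))\,a/\eta$. As $\beta_2=0$ and $a/\eta=\theta$, the lemma follows. □

**Proof of Theorem 3.** Use Example 2 with $m_k\in\mathbb M$. By Lemma 5 and (6), with probability at least $e^{-1}-o(1)$ we have $\hat\beta_2\le-\theta/2$ and $\|\hat\beta-\beta\|\le1/2$.

On this event consider the points of the lever of level $k$ with
$$\theta R/8\le x_1\le\theta R/4,\qquad\sum_{i\ge3}\hat\beta_ix_i\le0 .$$
They make up at least $1/64$ of the lever, and they satisfy $\beta^Tx\ge\theta R/8$ and $\hat\beta^Tx\le-\theta R/8$. On the cluster of level $k$, both scores are at most $2\theta^2\le\theta R/16$ in absolute value for large $k$.

Every pair of such a lever point and a cluster point is therefore discordant, with $|Y-Y'|\ge c\theta R$. By (1),
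$$D(\hat\beta)\ge c\,a\cdot\frac a{R^2}\cdot\theta R=c\,a^{2+1/\kappa}(\log m/m)^{1/(2\kappa)}.$$
Choose $m_k$ so large that this is at least $\delta_{m_k}$. Lemma 1 shows that the law belongs to the model. □

## B Proof for Section 6

**Proof of Theorem 4.** Existence and uniqueness of the maximizer were shown before (6), and the two upper bounds are (6) and (9).

For the lower bound take Example 2 with $\kappa=2/3$, which belongs to Model 2 by Lemma 1. Once $a_k$ is fixed, choose $m_k$ so large that, in addition,
$$\delta_{m_k}\le\tfrac12a_k\sqrt{\log m_k/m_k}=\theta_k/2 .$$
Lemma 5 gives the assertion. □
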